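# Uniform Convergence, Collective Adversarial Sets and an Exact Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

Nagarajan and Kolter defined the tightest uniform convergence bound available to a learning algorithm. They showed that it can be vacuous by moving each training point to a place where it is misclassified. Such constructions give lower bounds only, so they cannot tell what the bound is or whether a repair has worked. We determine its exact limit for dot-product kernel machines, including infinitely wide networks, when input directions are uniform in dimension $d$ and the sample size lies between two consecutive powers of $d$. The labels and the training algorithm are arbitrary, provided that the law of the test predictions and the histogram of the dual coefficients converge. The answer is a dimension-free variational formula in these two laws, and it contains exactly two mechanisms of failure. One uses the spikes around training points. The other is collective: a fresh test set can be moved by a vanishing amount so that it remains exactly i.i.d., while an explicit fraction of it is misclassified. As applications, we show that uniform convergence is vacuous on some noiseless angular data for every output bias, we compute the bound on adversarial spheres in closed form, and we show that for small bias it cannot be restored by decomposing the predictor along empirical eigenfunctions.

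## 1 Introduction

Most generalization guarantees for neural networks control the gap between test and empirical error over a whole class of predictors. Nagarajan and Kolter (2019) asked how well this can work when the class contains only the predictors that the algorithm typically returns. For a network trained on two concentric spheres, they found that it does not work at all. Moving every training point to the other sphere gives an equally typical dataset, and the network misclassifies it. Bachmann, Moosavi-Dezfooli and Hofmann (2021) explained this effect at infinite width and showed that a large output bias removes it. They concluded that it is a peculiarity of purely radial data.

This conclusion rests on the behaviour of one adversarial set. Uniform convergence fails as soon as *some* typical dataset is misclassified, and that dataset may depend on the training set in any way. To know whether a remedy works, or whether other data are affected, one has to understand all adversarial sets at once.

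We do this for kernel machines in high dimension, with $d^{p-1}\ll n\ll d^p$ samples. Theorem 1 gives matching upper and lower bounds, and hence the limit of the tightest uniform convergence bound. The proof uses nothing about how the predictor was trained.

The formula contains a mechanism that earlier constructions do not use. The degree-$p$ part of the predictor has more parameters than there are samples, but fewer than the $nd$ coordinates of a dataset. It can therefore be steered by small, coordinated displacements of all points, far away from the training data (Theorem 2). On adversarial spheres with the radii of Bachmann et al., there are biases for which every point-by-point adversarial set has vanishing error while the tightest bound is about $0.79$.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 recalls the tightest bound and introduces the learners that we treat. Section 5 contains the formula and its consequences for angular and radial data, and Section 6 applies it to decompositions. We close with a discussion in Section 7. All proofs are in the appendix.

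## 2 Related Work

Lower bounds in the style of Nagarajan and Kolter (2019) were obtained for linear interpolation by Negrea et al. (2020) and Zhou et al. (2020). Glasgow et al. (2022) proved related bounds for near-max-margin classifiers with $d\gtrsim n$. These works treat particular distributions and build the bad dataset one sample at a time. Bartlett and Long (2021) give a different obstruction, for model-dependent bounds. Yang et al. (2021) compute exact asymptotics of uniform convergence for random features, over norm balls and over the interpolators in them. We know of no earlier formula for the tightest algorithm-dependent bound over a general class of learners.

Gilmer et al. (2018) found errors close to most test points on concentric spheres. This alone does not affect uniform convergence, because those errors need not form a typical dataset. Theorem 2 says how many of them can. Undetectable perturbations of Gaussian samples were studied by Smirnov (2024).

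The splitting of a kernel into low and high degrees comes from Ghorbani et al. (2021); see also the simple-plus-spiky picture of Bartlett et al. (2021). The normal approximation in Lemma 10 is a spherical version of Mikulincer's (2020) bound for Wishart tensors, with the eigenfunction viewpoint of Meckes (2009). Stronger modes of convergence for such tensors are studied by De and Kunisky (2026). Our sequential coupling follows Marton (1996).

## 3 Notation and Definitions

All limits are taken as $d\to\infty$. We fix an integer $p\ge2$ and $\varepsilon_0>0$, and assume
$$d^{\,p-1+\varepsilon_0}\le n\le d^{\,p-\varepsilon_0}.\tag{1}$$
A sample is a pair $z=(x,y)\in\mathbb S^{d-1}\times\{\pm1\}$ with law $\mathcal D=\mathcal D_d$. The direction $x$ has the uniform law $\omega$, and the law of $y$ given $x$ is arbitrary. The directions in a dataset $S=(z_1,\dots,z_n)$ form the rows of $X\in\mathbb R^{n\times d}$.

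For a loss $\ell:\mathbb R\to[0,1]$ we write
$$L(f)=\mathbb E_{z\sim\mathcal D}\,\ell(yf(z)),\qquad \hat L_S(f)=\frac1n\sum_{i}\ell(y_if(z_i)).$$
The zero-one loss is $\ell(t)=\mathbf 1\{t\le0\}$.

For $v\in\mathbb R^m$, let $\|v\|_{\rm rms}=\|v\|/\sqrt m$. For matrices, $\|\cdot\|$ is the operator norm, and a *contraction* is a square matrix with $\|R\|\le1$. The matrix $\phi[A]$ is obtained by applying $\phi$ to each entry of $A$.

We fix a kernel $\kappa(t)=\sum_{k\ge0}a_kt^k$ with $a_k\ge0$ and $\kappa(1)<\infty$, and put
$$\tau=\sum_{k\ge p}a_k,\qquad \psi(t)=\sum_{k>p}a_kt^k .$$

## 4 Uniform Convergence and Kernel Machines

### 4.1 The Tightest Bound

Fix $\delta\in(0,1/2)$ and an algorithm $S\mapsto f_S$. The bound of Nagarajan and Kolter (2019) is
$$\epsilon_{\rm unif}=\inf_{\mathcal S:\ \mathcal D^n(\mathcal S)\ge1-\delta}\ \ \sup_{S,S'\in\mathcal S}\big|L(f_S)-\hat L_{S'}(f_S)\big|.$$
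An *adversarial set* is a random dataset $S'$ with law $\mathcal D^n$, coupled with $S\sim\mathcal D^n$ in any way. Both datasets lie in $\mathcal S$ with probability at least $1-2\delta$. So a gap that $S'$ produces with probability tending to one is a lower bound on $\epsilon_{\rm unif}$. We call $S'$ *pointwise* if the pairs $(z_i,z_i')$ are i.i.d.

### 4.2 Adversarial Spheres at Infinite Width

On balanced adversarial spheres, $y$ is a fair sign independent of $x$. The input is $\rho x$, where $\rho=r_1$ if $y=1$ and $\rho=r_2>r_1$ if $y=-1$. This is why we let predictors be functions of $z$. Projection to the other sphere is a pointwise adversarial set.

For a ReLU network whose only bias is at the output, the neural tangent kernel (NTK; Jacot et al., 2018) and the Gaussian process kernel (NNGP) have the form
$$K(\rho x,\rho'x')=\rho\rho'\kappa(\langle x,x'\rangle)+\beta^2\tag{2}$$
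(Bachmann et al., 2021). We normalize $\kappa$ so that it does not depend on $d$, and we allow $\beta$ to depend on $d$. Training with squared loss gives the kernel interpolant.

### 4.3 Kernel Machines

**Definition 1.** A *kernel machine* is a measurable algorithm of the form
$$f_S(z)=\sum_{i=1}^n\alpha_i(S)\,\kappa(\langle x_i,x\rangle)+h_S(z),$$
where $h_S$ lies in a linear space $\mathcal H$ of dimension $O(d^{p-1})$ that does not depend on $S$.

**Definition 2.** A kernel machine has *profile* $(\mu,\nu)$ if the following hold in probability over $S$:

- the law of $(f_S(z),y)$ under $z\sim\mathcal D$ converges weakly to $\mu$;
- the empirical law of $\alpha_1,\dots,\alpha_n$ converges to $\nu$ in the Wasserstein distance $W_2$.

We then write
$$\sigma^2=\int\alpha^2\,d\nu,\qquad b=a_p\sigma,\qquad L_\infty=\int\ell(yt)\,d\mu(t,y).$$

Ridge regression, support vector machines, kernel logistic regression and early-stopped kernel gradient descent are all kernel machines. So is every predictor built from (2), once we divide it by $\rho$, which preserves its sign, and take $\mathcal H=\mathrm{span}\{1/\rho\}$. Lemma 11 identifies the coefficients and test predictions of the interpolant.

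## 5 The Value of the Tightest Bound

### 5.1 An Exact Formula

For $\mathbf t=(t_j,y_j)_{j\le m}$ and $\alpha\in\mathbb R^m$, define
$$V_m(\mathbf t,\alpha)=\max_{\|R\|\le1,\ \|u\|_{\rm rms}\le b}\ \frac1m\sum_{j=1}^m\ell\Big(y_j\big(t_j+(\psi[R]\alpha)_j+u_j\big)\Big),$$
where $R\in\mathbb R^{m\times m}$ and $u\in\mathbb R^m$. Draw $\mathbf t\sim\mu^m$ and $\alpha\sim\nu^m$ independently. Block-diagonal choices of $R$ show that $m\,\mathbb EV_m$ is superadditive, so
$$V^+=\lim_{m\to\infty}\mathbb EV_m=\sup_m\mathbb EV_m$$
exists. Define $V^-$ as the corresponding limit with a minimum in place of the maximum. Neither quantity involves $d$ or $n$.

**Theorem 1.** *Consider a kernel machine with profile $(\mu,\nu)$. Suppose either that $\ell$ is Lipschitz, or that $\ell$ is the zero-one loss, $a_p>0$ and $\mu\{t=0\}=0$.*

*(a) There are sets $\mathcal T$ with $\mathcal D^n(\mathcal T)\to1$ such that, uniformly over $S,S'\in\mathcal T$,*
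$$L(f_S)\to L_\infty,\qquad V^--o(1)\le\hat L_{S'}(f_S)\le V^++o(1).$$

*(b) For each sign there is an adversarial set with $\hat L_{S'}(f_S)\to V^\pm$ in probability.*

*Consequently,*
$$\lim_{d\to\infty}\epsilon_{\rm unif}=\max\{V^+-L_\infty,\ L_\infty-V^-\}.$$

The three terms inside the loss correspond to three ranges of degrees.

- Degrees below $p$ have $o(n)$ parameters. They behave on every typical dataset as they do on test data, and give $t_j$.
- Degrees above $p$ act only through large overlaps $\langle x_j',x_i\rangle$. The attainable overlap patterns are asymptotically the contractions, which gives $\psi[R]\alpha$.
- Degree $p$ can produce any shift $u$ of size $b$, whatever the overlaps are.

### 5.2 Collective Adversarial Sets

The shift $u$ is available even when $R=0$, that is, when no point of $S'$ is near a training point. Let $M$ be the quantile function of the margin $yt$ under $\mu$, and set
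$$\theta(b)=\sup\Big\{\theta\in[0,1]:\ \int_0^\theta M(q)_+^2\,dq\le b^2\Big\}.$$

**Theorem 2.** *Take the zero-one loss in Theorem 1 and let $b>0$. There are an adversarial set $S'$ and a test set $S''\sim\mathcal D^n$, with $S''$ independent of $S$, such that*
$$y_j'=y_j''\ \text{ for all }j,\qquad \mathbb E\,\frac1n\sum_j\|x_j'-x_j''\|^2\le\frac{d^{\,p-1+o(1)}}{n}\to0,$$
*and $\hat L_{S'}(f_S)\to\theta(b)$ in probability. Conversely, every adversarial set whose mean squared distance from an independent test set tends to zero has error at most $\theta(b)+o_{\mathbb P}(1)$. Moreover,*
$$\theta(a_p\sigma)\le V^+\le\theta(\tau\sigma).\tag{3}$$

Since $S'$ has law exactly $\mathcal D^n$, no test that sees only $S'$ can detect the perturbation. If $L_\infty<1$, then $\theta(b)>L_\infty$ for every $b>0$. In that case, under the zero-one hypotheses of Theorem 1, uniform convergence holds exactly when $\sigma=0$.

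### 5.3 Angular Data

The failure needs neither radial information nor a small bias.

**Corollary 3.** *Suppose that $a_k>0$ for all even $k$, as holds for the ReLU NTK and NNGP with any number of hidden layers. There are $p$ and $k$ with the following property. Label the unit sphere by the sign of the product of the first $k$ coordinates. Then, for all $n$ satisfying (1) and every sequence of biases $\beta$, the interpolant has test error tending to $0$, while $\epsilon_{\rm unif}\to1$ for the zero-one loss.*

### 5.4 The Role of the Bias

We return to adversarial spheres, with fixed radii, the zero-one loss and $a_0,a_p>0$. Write $1/\rho=\varphi_0+\varphi_1y$, so that $\varphi_0=\frac12(r_1^{-1}+r_2^{-1})$ and $\varphi_1=\frac12(r_1^{-1}-r_2^{-1})$. Assume that the first limit below exists in $[0,\infty]$, and put
$$\Gamma=\lim\frac{n\beta^2\varphi_1^2}{\tau},\qquad s=\frac{\varphi_0}{1+\Gamma},\qquad a=\frac{a_p}{\tau}.$$

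**Corollary 4.** *If $\Gamma>(r_2-r_1)/(2r_1)$, the test error of the interpolant tends to $0$ and*
$$\epsilon_{\rm unif}\to\max\Big\{\theta_1+\theta_2:\ 0\le\theta_k\le\tfrac12,\ \ \sum_{k=1}^2\theta_k\big(r_k^{-1}-(2-a)s\big)_+^2\le a^2s^2\Big\}.$$
*If $\Gamma>r_2/r_1$, the error on every pointwise adversarial set tends to $0$.*

The value $\Gamma=r_2/r_1$ is the last phase transition of Bachmann et al., where the accuracy on the projected set jumps to one. The tightest bound is continuous there, and it vanishes only at $\Gamma=\infty$.

For example, take $r_1=1$, $r_2=1.11$, $p=2$ and the NTK with one hidden layer,
$$\kappa(t)=t+\frac{2t\arcsin t+\sqrt{1-t^2}}{\pi},\qquad a=\frac3{2(\pi-1)}.$$
The formula gives about $0.79$ just after the transition, and $0.68$ at $\Gamma=1.2$.

## 6 Decomposition of the Predictor

Nagarajan and Kolter suggested applying uniform convergence to a clean part of the predictor. The projection of $f_S-h_S$ onto degrees below $p$, together with $h_S$, is such a part. It has the same test behaviour as $f_S$ and lies in a space of dimension $o(n)$ (Appendix A.1).

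Bachmann et al. instead kept a subset of the empirical eigenfunctions, and observed numerically that the adversarial effect persists. Every such predictor lies in the span of the functions $K(\rho_ix_i,\cdot)$. Since Theorem 1 allows any algorithm, it applies throughout this span.

**Corollary 5.** *In the setting of Section 5.4, let $0<\Gamma<\infty$. Consider any algorithm with output in the span of the $K(\rho_ix_i,\cdot)$ that has a profile under which the margin is almost surely positive. Then*
$$\lim\epsilon_{\rm unif}\ge\min\Big\{1,\frac{a^2}{2\Gamma^2}\Big\}.$$

In the example above, accurate predictors exist for $0.055<\Gamma<0.49$, and the bound is vacuous for every one of them that the corollary covers.

## 7 Discussion

For the kernel machines considered here, the tightest uniform convergence bound is determined by the test predictions and the dual coefficients. On adversarial spheres, the output bias does restore uniform convergence, and it does so exactly when $n\beta^2\to\infty$. The reason is that the bias then fits the labels and drives the coefficients to zero. No bias does this for the angular labels of Corollary 3. Corollary 4 also shows that accuracy on pointwise adversarial sets cannot certify uniform convergence.

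Our results are asymptotic and concern uniform directions and fixed kernels. They do not cover $n\asymp d^k$, or coefficient vectors whose squares fail to be uniformly integrable. The collective adversarial sets are shown to exist, and we give no efficient way to sample them.

## References

- Bachmann, G., Moosavi-Dezfooli, S.-M., Hofmann, T. (2021). Uniform convergence, adversarial spheres and a simple remedy. *ICML*.
- Bartlett, P., Long, P. (2021). Failures of model-dependent generalization bounds for least-norm interpolation. *JMLR*.
- Bartlett, P., Montanari, A., Rakhlin, A. (2021). Deep learning: a statistical viewpoint. *Acta Numerica*.
- Beckner, W. (1992). Sobolev inequalities, the Poisson semigroup, and analysis on the sphere. *PNAS*.
- De, D., Kunisky, D. (2026). Statistical-to-computational gaps in central limit theorems for high-dimensional tensors. arXiv:2611.15803.
- Dudley, R. (1978). Central limit theorems for empirical measures. *Ann. Probab.*
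- Ghorbani, B., Mei, S., Misiakiewicz, T., Montanari, A. (2021). Linearized two-layers neural networks in high dimension. *Ann. Statist.* arXiv:1904.12191.
- Gilmer, J., et al. (2018). Adversarial spheres. arXiv:1801.02774.
- Glasgow, M., Wei, C., Wootters, M., Ma, T. (2022). Max-margin works while large margin fails. arXiv:2206.07892.
- Jacot, A., Gabriel, F., Hongler, C. (2018). Neural tangent kernel. *NeurIPS*.
- Ledoux, M., Nourdin, I., Peccati, G. (2015). Stein's method, logarithmic Sobolev and transport inequalities. *GAFA*.
- Marton, K. (1996). Bounding $\bar d$-distance by informational divergence. *Ann. Probab.*
- Meckes, E. (2009). On the approximate normality of eigenfunctions of the Laplacian. *Trans. AMS*.
- Mikulincer, D. (2020). A CLT in Stein's distance for generalized Wishart matrices and higher order tensors. arXiv:2002.10846.
- Nagarajan, V., Kolter, J. Z. (2019). Uniform convergence may be unable to explain generalization in deep learning. *NeurIPS*.
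- Negrea, J., Dziugaite, G. K., Roy, D. (2020). In defense of uniform convergence. *ICML*.
- Otto, F., Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*
- Smirnov, G. (2024). Detecting adversarial attacks on random samples. arXiv:2408.06166.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Yang, Z., Bai, Y., Mei, S. (2021). Exact gap between generalization error and uniform convergence in random feature models. *ICML*.
- Zhou, L., Sutherland, D., Srebro, N. (2020). On uniform convergence and low-norm interpolation learning. *NeurIPS*.

# Appendix

## A Omitted Proofs

### A.1 Preliminaries

Let $Q_k$ be the Gegenbauer polynomial with $Q_k(1)=1$. Then $Q_k(\langle x,x'\rangle)=\langle\Phi_k(x),\Phi_k(x')\rangle$, where the $N_k$ coordinates of $\sqrt{N_k}\,\Phi_k$ are an orthonormal basis of the spherical harmonics of degree $k$. The dimension $N_k$ increases with $k$. For fixed $k$ we have $N_k\sim d^k/k!$ and
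$$Q_k(t)=(1+o(1))\,t^k+\sum_{j<k}O(d^{-(k-j)/2})\,t^j.\tag{4}$$
The monomial $t^k$ is a convex combination of $Q_0,\dots,Q_k$ in which the weight of $Q_k$ tends to one. Hence $\kappa=\sum_ka_{k,d}Q_k$, with $a_{k,d}\ge0$ and $\sum_k|a_{k,d}-a_k|\to0$.

We use the following known results.

**(F1)** For fixed $k\ge p$, the quantity $\Delta_k(X)=\|Q_k[XX^\top]-I\|$ satisfies $\mathbb E\Delta_k\to0$ (Ghorbani et al., 2021, Proposition 3 of the arXiv version). The Frobenius bound $\mathbb E\Delta_k^2\le n^2/N_k$ makes this uniform in $k\ge p$. Therefore $\sum_{k\ge p}a_{k,d}\Delta_k\to0$ in probability.

**(F2)** Every law $\pi$ on $(\mathbb S^{d-1})^m$ satisfies $W_2^2(\pi,\omega^m)\le\frac2{d-2}\mathrm{KL}(\pi\|\omega^m)$ for the product geodesic metric (Otto and Villani, 2000).

**(F3)** Let $F$ be a centered random vector and $\Sigma$ a random matrix with $\mathbb E[F\phi(F)]=\mathbb E[\Sigma\nabla\phi(F)]$ for all smooth $\phi$. Then $W_2^2(F,\mathcal N(0,I))\le\mathbb E\|\Sigma-I\|_F^2$ (Ledoux et al., 2015, Proposition 3.1, applied to the Stein kernel $\mathbb E[\Sigma\mid F]$).

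**(F4)** Over the sets $\{g>0\}$, with $g$ in a linear space of dimension $D$, the expected largest difference between empirical and true probabilities is $O(\sqrt{D/n})$ (Dudley, 1978; Vershynin, 2018, Section 8.3).

Let $\mathcal G$ be the sum of $\mathcal H$ and the polynomials of degree below $p$. By (F4), the largest deviation over the sets $\{g>0,\ y=\pm1\}$, $g\in\mathcal G$, tends to zero in probability. Define
$$g_S=h_S+\sum_i\alpha_i\sum_{k<p}a_{k,d}Q_k(\langle x_i,\cdot\rangle)\in\mathcal G.$$
By orthogonality and (F1),
$$\mathbb E_z(f_S-g_S)^2=\sum_{k\ge p}\frac{a_{k,d}^2}{N_k}\,\alpha^\top Q_k[XX^\top]\alpha=O_{\mathbb P}(n/N_p)\to0.$$

**Typical datasets.** If countably many functions of $S$ tend to zero in probability, there are sets $\mathcal T$ of probability $1-o(1)$ on which each of them tends to zero uniformly. We choose $\mathcal T$ in this way for the quantities above, for those in Definition 2, and for those that appear in the proof of Lemma 8. We also require
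$$\max_{i\ne j}|\langle x_i,x_j\rangle|\le d^{-1/2}\log d.\tag{5}$$
Members of $\mathcal T$ are called *typical*, and error terms for typical datasets are uniform. For typical $S,S'$, the empirical law of $(g_S(z_j'),y_j')$ converges weakly to $\mu$.

By (5), any set of at most $d^{1/3}$ points of a typical dataset has a Gram matrix of norm $1+o(1)$. Put $\eta_d=d^{-1/8}$. For every unit vector $x$,
$$\sum_i\langle x_i,x\rangle^2\,\mathbf 1\{|\langle x_i,x\rangle|>\eta_d\}\le2,$$
since otherwise at most $2d^{1/4}+1$ terms would already sum to more than $2$.

Let $\Omega=X'X^\top$. Let $\Omega^\eta$ keep only the entries of absolute value above $\eta$, and put $\bar\Omega=\Omega^{\eta_d}$. Call a matrix *tame* if its entries lie in $[-1,1]$ and all its rows and columns have squared norm at most $2$. Contractions are tame, and so is $\bar\Omega$ for typical $S,S'$.

**Lemma 6.** *If $A$ is tame, then $\|\psi[A]\|\le2\psi(1)$. Suppose that $A,A'$ are tame, that $\sum_{j,i}|A_{ji}-A'_{ji}|^3=o(n)$, and that the empirical law of $\alpha$ converges in $W_2$. Then $\|(\psi[A]-\psi[A'])\alpha\|_{\rm rms}\to0$.*

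*Proof.* Since $|\psi(t)|\le\psi(1)t^2$, the absolute row and column sums of $\psi[A]$ are at most $2\psi(1)$. The Schur test gives the first claim.

For $k\ge3$, the sum $\sum|A_{ji}^k-A_{ji}'^k|$ is at most $4n$. It is also at most $k\sum|A_{ji}-A'_{ji}|(A_{ji}^2+A_{ji}'^2)$, which is $o(n)$ for fixed $k$ by Hölder's inequality. By dominated convergence, the absolute entries of $\psi[A]-\psi[A']$ sum to $o(n)$. As its row sums are bounded, the second claim follows for bounded $\alpha$. In general, clip $\alpha$ at a large constant and apply the norm bound to the remainder. ∎

**Lemma 7.** *Let $\ell$ be Lipschitz. If the empirical law of $\mathbf t$ tends weakly to $\mu$ and that of $\alpha$ tends to $\nu$ in $W_2$, then $V_n(\mathbf t,\alpha)\to V^+$.*

*Proof.* The function $V_n$ is invariant under separate permutations of $\mathbf t$ and $\alpha$. Take two sequences with the stated limits. After permuting, their labels agree and their values $t_j$ differ by $o(1)$ outside $o(n)$ indices, and their coefficients differ by $o(1)$ in rms. By Lemma 6, their values of $V_n$ differ by $o(1)$. I.i.d. samples have these limits almost surely, so bounded convergence gives $V_n(\mathbf t,\alpha)-\mathbb EV_n\to0$. ∎

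### A.2 Conditioning on a Summary

The coefficients may depend on the inputs in any way. After rounding, however, they carry only a few bits per point, and this is all we need.

Put $\Lambda=\lceil\log\log d\rceil$ and $B=\exp\sqrt{\log d}$. Let $\mathrm{rd}$ round to the nearest point of $\Lambda^{-1}\mathbb Z\cap[-\Lambda,\Lambda]$, and put $\hat\alpha=\mathrm{rd}(\alpha)$. For typical $S$ we have $\|\alpha-\hat\alpha\|_{\rm rms}\to0$.

A *summary* is a finitely valued random variable $W$, defined jointly with $X\sim\omega^n$, with entropy $O(n\log\Lambda)$. Let $\pi_i$ be the density with respect to $\omega$ of $x_i$ given $(W,x_1,\dots,x_{i-1})$. Write $\mathbb E_i$ for this conditional expectation, and let $\xi_i=\mathbf 1\{\pi_i(x_i)\le B\}$.

The chain rule for mutual information gives
$$\sum_i\mathbb E\log\pi_i(x_i)=I(X;W)=O(n\log\Lambda).\tag{6}$$
The negative part of each $\log\pi_i(x_i)$ has mean at most $1$. Markov's inequality therefore yields
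$$\frac1n\sum_i\mathbb P(\xi_i=0)=O\Big(\frac{\log\Lambda}{\log B}\Big)=o(\Lambda^{-2}).\tag{7}$$

Let $w\in[-\Lambda,\Lambda]^n$ be a function of $W$. Fix $k\ge p$ and put $m_i=\mathbb E_i[\xi_i\Phi_k(x_i)]$. We claim that, in Euclidean norm,
$$\frac1{\sqrt n}\sum_iw_i\Phi_k(x_i)=\frac1{\sqrt n}\sum_iw_i\big(\xi_i\Phi_k(x_i)-m_i\big)+o_{\mathbb P}(1).\tag{8}$$
The terms with $\xi_i=0$ contribute a vector of squared norm at most $(1+\Delta_k)\Lambda^2n^{-1}\sum_i(1-\xi_i)$, which vanishes by (7). Since $\int\pi_i^2\mathbf 1\{\pi_i\le B\}\,d\omega\le B$ and $\mathbb E\Phi_k\Phi_k^\top=I/N_k$, Cauchy–Schwarz gives $\|m_i\|\le\sqrt{B/N_k}$. So the $m_i$ contribute at most $\Lambda\sqrt{nB/N_k}\to0$. This proves (8).

### A.3 Degrees Above $p$

Write $f(S')=(f(z_j'))_{j\le n}$.

**Lemma 8.** *For typical $S,S'$,*
$$\big\|f_S(S')-g_S(S')-a_pQ_p[\Omega]\alpha-\psi[\bar\Omega]\alpha\big\|_{\rm rms}\to0.$$

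*Proof.* Since $Q_k[\Omega]=\Phi_k(X')\Phi_k(X)^\top$, we have $\|Q_k[\Omega]\|\le1+\Delta_k(X)+\Delta_k(X')$. The degrees above a constant $k_0$ therefore contribute $O(\sum_{k>k_0}a_k)+o(1)$. It suffices to show, for fixed $k>p$, that $Q_k[\Omega]\hat\alpha-\bar\Omega^{\circ k}\hat\alpha\to0$ in rms, where $\circ k$ denotes the entrywise power.

Take $W=w=\hat\alpha$. For a function $q$, define
$$D_q(x)=\sum_i\hat\alpha_i\Big(\xi_iq(\langle x_i,x\rangle)-\mathbb E_i\big[\xi_iq(\langle x_i,x\rangle)\big]\Big).$$
Multiplying (8) by $\sqrt n\,\Phi_k(X')$ shows that $Q_k[\Omega]\hat\alpha$ is within $o(1)$ in rms of $(D_{Q_k}(x_j'))_j$.

*Small overlaps.* Let $q=\chi Q_k$, where the piecewise linear cutoff $\chi$ equals $1$ on $[-\eta_d,\eta_d]$ and $0$ outside $[-2\eta_d,2\eta_d]$. By (4), $|q(t)|\le C(|t|+d^{-1/2})^k$. As $k\ge3$, it follows that $|q(t)|\le C\eta_d(t^2+1/d)$.

Fix $x$, and put $Z_i=\hat\alpha_i\xi_iq(\langle x_i,x\rangle)$ and $\lambda=\pm d\log^2d$. For large $d$ we have $|\lambda Z_i|\le(d\langle x_i,x\rangle^2+1)/8$. Under $\omega$, the overlap exceeds $t$ in absolute value with probability at most $2e^{-dt^2/2}$. Since $\pi_i\le B$ where $\xi_i=1$,
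$$\log\mathbb E_ie^{\lambda(Z_i-\mathbb E_iZ_i)}\le\lambda^2\,\mathbb E_i\big[Z_i^2e^{|\lambda Z_i|}\big]\le C\lambda^2\Lambda^2Bd^{-k}.$$
By (1) and $k\ge p+1$, these bounds sum to $o(d)$. Hence
$$\mathbb P\big(|D_q(x)|>(\log d)^{-1/2}\big)\le2\exp\big(-d\log^{3/2}d+o(d)\big).$$
The function $D_q$ is $d^{O(1)}$-Lipschitz. A union bound over a net of size $e^{O(d\log d)}$ gives $\sup_x|D_q(x)|\to0$ in probability. This supremum, the error in (8), and $\Lambda^2n^{-1}\sum_i(1-\xi_i)$ depend on $S$ only, and we include them in the definition of $\mathcal T$.

*Large overlaps.* The remainder $Q_k-q$ is bounded by $1$ and vanishes on $[-\eta_d,\eta_d]$. Its conditional expectations contribute at most $2n\Lambda Be^{-d\eta_d^2/2}\to0$. On $|t|>\eta_d$, it differs from $t^k$ by $o(1)\,t^2$, uniformly. The Schur test gives $\|(Q_k-q)[\Omega]-\bar\Omega^{\circ k}\|\to0$. Finally, $(\hat\alpha_i\xi_i)_i-\hat\alpha\to0$ in rms. ∎

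**Lemma 9.** *For typical $S,S'$, there is a contraction $R$ with $\sum_{j,i}|\bar\Omega_{ji}-R_{ji}|^3=o(n)$.*

*Proof.* Fix $\varepsilon\in(0,1/2)$. For a constant $\eta\le\varepsilon$, the matrix $A=\Omega^\eta$ has at most $k_1=2/\eta^2$ nonzero entries per row and column, so $\|A\|\le k_1$. Choose a polynomial $P$ with
$$P^2\le1\text{ on }[0,k_1^2],\qquad P^2\le\varepsilon\text{ on }[0,1],\qquad P^2\ge\tfrac12\text{ on }[1+\varepsilon,k_1^2].$$
Put $F=P(A^\top A)$, $U=AF$ and $H=UF^\top$. These matrices have at most $k_2$ nonzero entries per row and column, where $k_2$ depends only on $\eta$ and $\varepsilon$. Let $\eta'=\min\{\eta,\varepsilon/\sqrt{k_2}\}$.

Iterate $\eta\mapsto\eta'$, starting at $\varepsilon$. The differences $\Omega^{\eta'}-\Omega^\eta$ have disjoint supports, and their squared Frobenius norms sum to at most $2n$. So one of the first $\lceil2/\varepsilon^2\rceil$ values of $\eta$ satisfies $\|\Omega^{\eta'}-\Omega^\eta\|_F\le\varepsilon\sqrt n$. We use that value. Since $\|H\|_F\le\|A\|_F\le\sqrt{2n}$,
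$$|\langle\Omega-A,H\rangle|\le\big(\varepsilon\sqrt n+\eta'\sqrt{nk_2}\big)\sqrt{2n}\le3\varepsilon n.$$
The columns $U_l$ and $F_l$ have bounded support, so (5) gives
$$\langle\Omega,H\rangle=\sum_l\langle X'^\top U_l,X^\top F_l\rangle\le\tfrac12\big(\|U\|_F^2+\|F\|_F^2\big)+o(n).$$
In terms of the singular values $s_l$ of $A$, the last two displays imply
$$\sum_l(s_l^2-1)P(s_l^2)^2\le6\varepsilon n+o(n).$$
By the choice of $P$, we have $(s_l-1)_+^2\le2(s_l^2-1)P(s_l^2)^2+2\varepsilon$. Clipping the singular values of $A$ at one therefore gives a contraction $R$ with $\|A-R\|_F^2\le14\varepsilon n+o(n)$.

The entries of $A-R$ are bounded by $2$, and $\sum|\bar\Omega_{ji}-A_{ji}|^3\le2\varepsilon n$. Hence $\sum|\bar\Omega_{ji}-R_{ji}|^3\le C\varepsilon n+o(n)$ with an absolute constant $C$. As $\varepsilon$ was arbitrary, the claim follows. ∎

### A.4 Degree $p$

Write $\Phi=\Phi_p$ and $N=N_p$. The next lemma says that a summary, a weighted degree-$p$ moment and the approximate positions of the points can be prescribed independently.

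**Lemma 10.** *Let $W$ be a summary for $X$, and let $w\in[-\Lambda,\Lambda]^n$ be a function of $W$. On an extended probability space, there are $G\sim\mathcal N(0,I_N/N)$ and $\bar X\sim\omega^n$ such that $W,G,\bar X$ are independent and*
$$\Big\|\frac1{\sqrt n}\sum_iw_i\Phi(x_i)-\|w\|_{\rm rms}\,G\Big\|=o_{\mathbb P}(1),\qquad \mathbb E\,\frac1n\sum_i\|x_i-\bar x_i\|^2=O\Big(\frac{d^{p-1}\log\Lambda}{n}\Big).$$

*Proof.* The coordinates of $Y=\sqrt N\Phi$ are orthonormal Laplace eigenfunctions with eigenvalue $\lambda_p=p(p+d-2)$. Let $J(x)$ be the $N\times(d-1)$ Jacobian of $Y$ in an orthonormal tangent frame. Integration by parts and the identity $Q_p'(1)=\lambda_p/(d-1)$ give
$$\mathbb EJJ^\top=\lambda_pI,\qquad J^\top J=\frac{N\lambda_p}{d-1}I.\tag{9}$$
In particular, $\Phi$ is $p$-Lipschitz for the geodesic distance.

*Step 1: removing the dependence on $W$.* Successively draw $\tilde x_i$, given $(W,x_1,\dots,x_i)$, from an optimal coupling of $\pi_i$ and $\omega$, using fresh randomness each time. Then $\tilde X\sim\omega^n$ is independent of $W$. By (F2) and (6),
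$$\frac1n\sum_i\mathbb E\,\mathrm{dist}(x_i,\tilde x_i)^2=O\Big(\frac{\log\Lambda}{d}\Big).$$
The vectors $w_i(\xi_i\Phi(x_i)-m_i-\Phi(\tilde x_i))$ are martingale differences. Their second moments are at most $\Lambda^2(\mathbb P(\xi_i=0)+p^2\,\mathbb E\,\mathrm{dist}(x_i,\tilde x_i)^2)$. By (7) and (8), the sum in the statement is within $o_{\mathbb P}(1)$ of $\tilde T=n^{-1/2}\sum_iw_i\Phi(\tilde x_i)$.

*Step 2: normal approximation.* Condition on $W$. If $w\ne0$, put $e=w/\|w\|$ and $F=\sum_ie_iY(\tilde x_i)$. Integration by parts on the product of spheres verifies the hypothesis of (F3) with $\Sigma=\lambda_p^{-1}\sum_ie_i^2J(\tilde x_i)J(\tilde x_i)^\top$. By independence and (9),
$$\mathbb E\|\Sigma-I\|_F^2\le\frac{N^2}{d-1}\sum_ie_i^4\le\frac{N^2\Lambda^2}{(d-1)\|w\|^2}.$$
Since $\tilde T=\|w\|_{\rm rms}F/\sqrt N$, there is $G_0\sim\mathcal N(0,I/N)$, independent of $W$, with
$$\mathbb E\big\|\tilde T-\|w\|_{\rm rms}G_0\big\|^2\le\frac{\Lambda^2N}{n(d-1)}\to0.$$
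If $w=0$, any independent $G_0$ will do.

*Step 3: resampling the points.* Let $G_1$ be a copy of $G_0$ independent of everything else, and put $G=\sqrt{1-\Lambda^{-4}}\,G_0+\Lambda^{-2}G_1$. Then $G$ is independent of $W$ and $\Lambda\|G-G_0\|\to0$ in probability. This gives the first estimate. By data processing,
$$I(X;W,G)\le I(X;W)+I(G_0;G)=O(n\log\Lambda)+2N\log\Lambda=O(N\log\Lambda).$$
Given $(W,G)$, couple $X$ optimally with $\bar X\sim\omega^n$. Then $\bar X$ is independent of $(W,G)$, and (F2) gives the second estimate. ∎

### A.5 Proof of Theorem 1

First let $\ell$ be Lipschitz. Replacing $\ell$ by $1-\ell$ exchanges the two signs, so it suffices to treat $V^+$.

**Part (a).** The convergence $L(f_S)\to L_\infty$ follows from Definition 2. For typical $S,S'$, Lemmas 6, 8 and 9 give a contraction $R$ with
$$f_S(S')=g_S(S')+\psi[R]\alpha+a_pQ_p[\Omega]\alpha+o(1)$$
in rms. The third term has rms norm at most $b+o(1)$. With $\mathbf t=(g_S(z_j'),y_j')_j$, it follows that $\hat L_{S'}(f_S)\le V_n(\mathbf t,\alpha)+o(1)$. Lemma 7 concludes.

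**Part (b).** We proceed in four steps.

*A summary of the predictor.* Fix one typical dataset $S^*$, and put $W_0=(\hat\alpha,\mathrm{rd}(g_S(S^*)))$. As a function of $W_0$, choose $\hat g\in\mathcal G$ with the same rounded values on $S^*$ as $g_S$. For typical $S$, all but $o(n)$ points of $S^*$ satisfy $|g_S|\le\Lambda-1$, and at these points $|g_S-\hat g|\le1/\Lambda$. The functions $\pm(g_S-\hat g)-1/\Lambda$ belong to $\mathcal G$. Hence the set $\{|g_S-\hat g|>1/\Lambda\}$ has $\mathcal D$-probability $o(1)$, and it contains $o(n)$ points of every typical dataset.

*The target.* Let $S^\circ\sim\mathcal D^n$ be independent of $S$, and put
$$\mathbf t=\big(\mathrm{rd}(\hat g(z_j^\circ)),y_j^\circ\big)_{j\le n},\qquad W=(W_0,\mathbf t).$$
The variable $W$ takes at most $2^n(2\Lambda^2+1)^{3n}$ values, so it is a summary for both $X$ and $X^\circ$. By Lemma 7, $V_n(\mathbf t,\hat\alpha)\to V^+$ in probability. Choose a maximizer $(R,u)$ as a function of $W$.

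Set to zero the entries of $u$ that exceed $\Lambda$ in absolute value. Then overwrite the first $\lceil n/\Lambda\rceil$ entries by a common value that makes $\|u\|_{\rm rms}=b$. This value is at most $b\sqrt\Lambda\le\Lambda$. Only $o(n)$ entries have changed, so the objective has changed by $o(1)$.

*The coupling.* Apply Lemma 10 to $(X,W,\hat\alpha)$, obtaining $(G,\bar X)$, and to $(X^\circ,W,u)$, obtaining $(G^\circ,\bar X^\circ)$. On a new probability space, draw $W$, $G$ and two standard Gaussian $n\times d$ matrices $Z,Z_1$, all independently. Put
$$Z'=RZ+(I-RR^\top)^{1/2}Z_1.$$
Let $\bar X$ and $\bar X'$ consist of the normalized rows of $Z$ and $Z'$. Given $(W,G)$, the matrix $Z'$ is standard Gaussian. Thus $(W,G,\bar X)$ and $(W,G,\bar X')$ both have the product law of Lemma 10.

Draw $S$ from its conditional law given $(W,G,\bar X)$. With fresh randomness, draw $S'$ from the conditional law of $S^\circ$ given $(W,G^\circ,\bar X^\circ)=(W,G,\bar X')$. Both datasets have law exactly $\mathcal D^n$. Almost surely, $W_0$ is the summary computed from $S$ and $\mathbf t$ is the vector computed from $S'$. The estimates of Lemma 10 hold for both datasets, with the same $G$.

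*The predictions.* All estimates in this step hold in probability. By Gaussian concentration and a union bound, $\max_{j,i}|\langle\bar x_j',\bar x_i\rangle-R_{ji}|\to0$. By Lemma 10, all but $o(n)$ points of $X$ and $X'$ are within $o(1)$ of their barred versions. So $\bar\Omega-R$ is entrywise $o(1)$ outside $o(n)$ rows and columns. Both matrices are tame, whence $\sum|\bar\Omega_{ji}-R_{ji}|^3=o(n)$. Lemma 6 gives
$$\psi[\bar\Omega]\alpha=\psi[R]\hat\alpha+o(1)\quad\text{in rms}.$$

Next, let $T=n^{-1/2}\Phi(X)^\top\hat\alpha$ and $T'=n^{-1/2}\Phi(X')^\top u$. We have $T=\sigma G+o(1)$ and $T'=bG+o(1)$, so $\|a_pT-T'\|\to0$. By (F1),
$$a_pQ_p[\Omega]\hat\alpha=Q_p[X'X'^\top]u+\sqrt n\,\Phi(X')(a_pT-T')=u+o(1)\quad\text{in rms}.$$
Finally, $g_S(z_j')=t_j+o(1)$ for all but $o(n)$ indices. Lemma 8 now yields $\hat L_{S'}(f_S)=V_n(\mathbf t,\hat\alpha)+o(1)\to V^+$.

**The zero-one loss.** For $\gamma>0$, choose Lipschitz losses with
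$$\ell(\cdot+\gamma)\le\ell_-\le\ell\le\ell_+\le\ell(\cdot-\gamma).$$
Suppose that $b>0$ and $\gamma<b/2$. If $u$ is feasible, then $u\pm\gamma y$ has rms norm at most $b+\gamma$. Setting its $\lceil2\gamma m/b\rceil$ entries of largest magnitude to zero makes it feasible, because $(1-2\gamma/b)(b+\gamma)^2\le b^2$. So translating the loss by $\gamma$ changes $V^\pm$ by at most $2\gamma/b$. If instead $b=0$, then $\sigma=0$ and $V^\pm=L_\infty$ for every loss.

Since $\mu\{t=0\}=0$, in both cases the values of $V^\pm$ and $L_\infty$ for $\ell_-$ and $\ell_+$ tend to those for $\ell$ as $\gamma\to0$. The sets $\mathcal T$ do not depend on the loss, so (a) follows. A diagonal argument gives (b).

**The limit.** Taking $\mathcal S=\mathcal T$ bounds $\epsilon_{\rm unif}$ from above. Part (b) and Section 4.1 give the matching lower bound. ∎

### A.6 Proof of Theorem 2

Impose $R=0$ in the definition of $V_m$. Misclassifying point $j$ then uses $(y_jt_j)_+^2$ of the budget $mb^2$, so it is optimal to take the smallest margins first. For $\theta<1$, the cost of the smallest $\lfloor\theta m\rfloor$ margins, divided by $m$, tends to $\int_0^\theta M_+^2$. This integral increases strictly once it is positive. Hence the restricted problem has limiting value $\theta(b)$, which gives the lower bound in (3).

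For a contraction $R$, the Schur test gives $\|\psi[R]\|\le\psi(1)=\tau-a_p$. The total shift therefore has rms norm at most $\tau\sigma+o(1)$, and the same computation gives the upper bound in (3).

Lemma 7 and Appendix A.5 apply unchanged under the restriction $R=0$. They produce $S'$ with error tending to $\theta(b)$. Now $\bar X'$ is independent of $(W,G,\bar X,S)$. Draw $S''$, with fresh randomness, from the law of $S^\circ$ given $(W,\bar X^\circ)=(W,\bar X')$. The sets $S'$ and $S''$ both have the labels recorded in $W$, and both are close to $\bar X'$ by Lemma 10. This gives the distance bound.

Given $W$, the sets $S$ and $S''$ are independent. The original sets $S$ and $S^\circ$ are also independent given $W$, since each level set of $W$ is a product set. The conditional marginals agree, so $(S,S'')$ has the law of $(S,S^\circ)$. Thus $S''$ is independent of $S$.

For the converse, an independent test set satisfies $\max_{j,i}|\langle x_j'',x_i\rangle|\to0$ in probability. If $S'$ is close to it in mean square, then $\bar\Omega$ is entrywise $o(1)$ outside $o(n)$ rows. Hence $\sum|\bar\Omega_{ji}|^3=o_{\mathbb P}(n)$, and the proof of Theorem 1(a) applies with $R=0$. ∎

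### A.7 The Profile of the Interpolant

The following is a variant of the analysis of Ghorbani et al. (2021). We identify a function with its vector of values on the sample.

**Lemma 11.** *Let $\tau>0$.*

*(a) Let $\mathbf K=\kappa[XX^\top]+\beta^2\mathbf 1\mathbf 1^\top$, with $\beta$ arbitrary, and let $v(z)=g(x)+r(z)$ with $\mathbb Eg^2+\mathbb Er^2=O(1)$. Suppose that $g$ is a sum of harmonics of degrees $k<p$ with $a_k>0$, and that $r$ is orthogonal to all polynomials of degree below $p$. Then $\|\mathbf K^{-1}v-r/\tau\|_{\rm rms}\to0$ in probability.*

*(b) Consider any kernel whose matrix on $n+1$ samples is $\mathbf K=F+\tau I+E$, where $F\succeq0$ has rank $o(n)$ and $\|E\|\to0$ in probability. Suppose that $\|\mathbf K^{-1}v-r/\tau\|_{\rm rms}\to0$ in probability, for some functions $v$ and $r$. Then the interpolant $f_S$ of $v$ on $n$ samples satisfies $f_S(z)-v(z)+r(z)\to0$ in probability.*

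*Proof.* (a) Let $Y$ be the $n\times D$ matrix of orthonormal harmonics of degree below $p$, where $D=O(d^{p-1})$. By (F1), $\mathbf K=F+\tau I+o_{\mathbb P}(1)$, where $F\succeq0$ has range inside that of $Y$. In particular, $\|\mathbf K^{-1}\|=O_{\mathbb P}(1)$.

The quantity $g^\top\mathbf K^{-1}g$ is at most the squared RKHS norm of $g$, which is $O(d^{p-1})=o(n)$. So $\mathbf K^{-1}g\to0$ in rms.

The rows of $Y$ are isotropic with squared norm $D$. By the matrix Chernoff bound (Tropp, 2012), $Y^\top Y\succeq nI/2$ except with probability at most $De^{-n/(8D)}$. Moreover, $\mathbb E\|Y^\top r\|^2=nD\,\mathbb Er^2$. The projection of $r$ onto the range of $Y$ thus has squared norm $O_{\mathbb P}(D)=o_{\mathbb P}(n)$. On the orthogonal complement, $(F+\tau I)^{-1}$ acts as $1/\tau$. This proves (a).

(b) Regard $z$ as sample $n+1$. The leave-one-out identity reads
$$v(z)-f_S(z)=\frac{(\mathbf K^{-1}v)_{n+1}}{(\mathbf K^{-1})_{n+1,n+1}}.$$
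The matrix $\tau(F+\tau I)^{-1}$ lies between $0$ and $I$ and has trace $n-o(n)$. By exchangeability, the denominator is $1/\tau+o_{\mathbb P}(1)$ and the numerator is $r(z)/\tau+o_{\mathbb P}(1)$. ∎

### A.8 Proof of Corollary 3

Let $\tau_p=\sum_{j\ge p}a_j>0$. Since $\tau_p\to0$ and $\tau_{p+1}/\tau_p=1-a_p/\tau_p$, the series $\sum_pa_p/\tau_p$ diverges. Hence $a_p/\tau_p\ge p^{-2}$ for infinitely many $p$. Take such a $p$, and let $k\in\{p-2,p-1\}$ be even. Put $c=(2/\pi)^k$, and choose $p$ so large that $p^{-4}(1-c)\ge c$.

The label is odd in each of the first $k$ coordinates and even in the others. Its projection onto the polynomials of degree below $p$ has the same symmetries, so it equals
$$g(x)=c_d\prod_{j\le k}\big(\sqrt d\,x^{(j)}\big),\qquad c_d\to\sqrt c.$$
This is a harmonic of degree $k$. The scaled coordinates converge to independent Gaussians, with all moments.

Apply Lemma 11 with $v=y$ and $r=y-g$. The interpolant has a profile whose margin is the limit in law of $|g|$. This margin is almost surely positive and has second moment $c$, while $\sigma^2=(1-c)/\tau_p^2$. Thus $L_\infty=0$ and $b^2\ge c$, so $\theta(b)=1$. Theorem 1 and (3) give $\epsilon_{\rm unif}\to1$.

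It remains to check the hypothesis for ReLU networks. The one-layer kernel $t/2+(t\arcsin t+\sqrt{1-t^2})/\pi$ has nonnegative coefficients, which are positive in degree one and in all even degrees. Composition preserves this property, which covers the NNGP. The NTK dominates the NNGP coefficientwise. ∎

### A.9 Proof of Corollary 4

Put $\varphi=1/\rho=\varphi_0+\varphi_1y$. After division by $\rho$, the predictor interpolates $v=y\varphi=\varphi_1+\varphi_0y$. Its kernel matrix is $\mathbf K_0+\beta^2\varphi\varphi^\top$, where $\mathbf K_0=\kappa[XX^\top]$.

By Lemma 11(a), $\mathbf K_0^{-1}\varphi=\varphi_1y/\tau+o_{\mathbb P}(1)$ and $\mathbf K_0^{-1}v=\varphi_0y/\tau+o_{\mathbb P}(1)$ in rms. The Sherman–Morrison formula gives
$$\alpha=\mathbf K_0^{-1}v-\frac{\beta^2\varphi^\top\mathbf K_0^{-1}v}{1+\beta^2\varphi^\top\mathbf K_0^{-1}\varphi}\,\mathbf K_0^{-1}\varphi=\frac s\tau\,y+o_{\mathbb P}(1).$$
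So $\nu$ is uniform on $\{\pm s/\tau\}$ and $b=as$. By Lemma 11(b), the limiting margin on the sphere of radius $r_k$ is $r_k^{-1}-s$. Both margins are positive when $\Gamma>(r_2-r_1)/(2r_1)$. Then $L_\infty=0$ and $\epsilon_{\rm unif}\to V^+$.

In the variational problem, every contraction satisfies $|(\psi[R]\alpha)_j|\le\psi(1)s/\tau=(1-a)s$. A permutation matrix attains $(\psi[R]\alpha)_j=-(1-a)s\,y_j$ for all but $o(m)$ indices. After this shift, misclassifying a point of radius $r_k$ costs $(r_k^{-1}-(2-a)s)_+^2$. The budget is $ma^2s^2$ and each class has limiting frequency $1/2$. This gives the stated value.

Now let $S'$ be pointwise and $\Gamma>r_2/r_1$, which is equivalent to $2s<1/r_2$. The vector $f_S(S')-g_S(S')$ is the image of $\alpha$ under $\sum_{k\ge p}a_{k,d}Q_k[\Omega]$. This matrix has bounded norm, so we may replace $\alpha$ by $sy/\tau$. In row $j$, the terms $i\ne j$ are independent and centered given $z_j'$, with total variance $O(n/N_p)\to0$. The diagonal term is at most $s+o(1)$ in absolute value. All but $o_{\mathbb P}(n)$ margins on $S'$ are therefore at least $1/r_2-2s-o(1)>0$.

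Finally, we locate the transition mentioned in Section 5.4. For finite $\Gamma$, the projection of $z_i$ to the other sphere has margin $2\varphi_1\beta^2\varphi^\top\alpha-1/\rho_i$, which tends to $2\Gamma s-1/\rho_i$. This is positive for both classes exactly when $\Gamma>r_2/r_1$. ∎

### A.10 Proof of Corollary 5

Let $S$ be typical. After division by $\rho$, the predictor is a kernel machine with $h_S=c\varphi$, where $c=\beta^2\sum_i\alpha_i(\varphi_0+\varphi_1y_i)=O(1)$. Thus
$$g_S(z)=P_S(x)+c\varphi_1y,$$
where $P_S$ is a polynomial of degree below $p$ with mean $a_{0,d}\sum_i\alpha_i+c\varphi_0$.

The laws of $P_S(x)$ are tight. Polynomials of degree below $p$ on the sphere satisfy $\|P\|_{L^4}\le C_p\|P\|_{L^2}$, uniformly in $d$ (Beckner, 1992). By the Paley–Zygmund inequality, $\|P_S\|_{L^2}=O(1)$. Hence $\sum_i\alpha_i=O(1)$, and
$$|c\varphi_1|\le\beta^2\varphi_1^2\Big|\sum_i\alpha_iy_i\Big|+o(1)\le\Gamma\tau\sigma+o(1).$$

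As $y$ is a fair sign independent of $x$, the margin $yP_S(x)+c\varphi_1$ is symmetric about $c\varphi_1$. The limiting margin is therefore symmetric about some $m_0\le\Gamma\tau\sigma$. Being positive, it lies in $(0,2m_0)$, so its second moment is at most $2m_0^2$. In particular, $\sigma>0$.

Since $M$ is positive and nondecreasing, $\int_0^\theta M^2\le2\theta\,\Gamma^2\tau^2\sigma^2$. With $b=a\tau\sigma$, this gives $\theta(b)\ge\min\{1,a^2/(2\Gamma^2)\}$. Theorem 1 and (3) complete the proof. ∎
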